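# A cubic error bound for semidefinite least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semidefinite least-squares corrects an estimate of a covariance matrix $R$ by projecting it onto the positive semidefinite matrices that satisfy given affine constraints. We assume that $R$ satisfies these constraints and that they fix the trace. We ask what the projection does to an error $\varepsilon$ in spectral norm, that is, to the error on the variance of the worst portfolio.

First, when the constraint matrices span a space closed under squaring, we prove that the error after projection is at most $\varepsilon+(\varepsilon^2\operatorname{tr}R)^{1/3}$. Then we show that, for $n\times n$ correlation matrices and $n^{-1/2}\ll\varepsilon\ll n$, this bound is asymptotically attained, constant included. We also find the order of the worst-case error in every Schatten $p$-norm: for $1\le\varepsilon\ll n$, the nearest correlation matrix is optimal up to a constant exactly when $p\le3$. We add dimension-free bounds and a sharp rate for Gaussian noise, and we show that the cubic bound fails for general constraints.

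**Key-words:** Semidefinite least-squares, nearest correlation matrix, Lagrangian duality, spectral norm, Schatten norms, covariance calibration.

# 1 Introduction, motivation

## 1.1 To estimate the risk of every portfolio

Malick [Mal01] computes, by a dual method, the projection $X$ of a symmetric matrix $C$ onto an affine section of the semidefinite cone. In his application, $C$ estimates a covariance matrix $R$, and the constraints fix the trace and the variances of some portfolios. The matrix $X$ then serves to evaluate the risk of all other portfolios.

Two norms are involved here. The projection is taken in the Frobenius norm, and it does not increase the Frobenius error if $R$ is feasible. But the largest error on the variance $w^TRw$ of a unit portfolio $w$ is the spectral norm. Hence our question: *if $C$ gives the variance of every unit portfolio within $\varepsilon$, and we calibrate it on exact information, how wrong can $X$ be?*

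Without affine constraints, the projection is also a nearest point in spectral norm [Hal72], so the error is at most $2\varepsilon$. The same holds when only the trace is fixed [XK16]. For the nearest correlation matrix [Hig02], the only bound we know of goes through the Frobenius norm and has order $\min\{\varepsilon\sqrt n,\sqrt{\varepsilon n}\}$ (see Subsection 2.1).

We have two goals:

1. to prove the bound $\varepsilon+(\varepsilon^2\operatorname{tr}R)^{1/3}$, and some dimension-free bounds, when the span of the constraint matrices contains the identity and is closed under squaring;
2. to determine the worst case for correlation matrices, which is $(1+o(1))(\varepsilon^2n)^{1/3}$ when $n^{-1/2}\ll\varepsilon\ll n$.

In this range, calibration can even declare riskless a portfolio whose variance is much larger than $\varepsilon$ and was given exactly by $C$.

Section 2 writes the error in terms of dual variables. Section 3 proves the cubic bound, and Section 4 the dimension-free bounds. Section 5 establishes their sharpness and treats Schatten norms and Gaussian noise. Section 6 returns to calibration on arbitrary portfolios.

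## 1.2 Notation and terminology

The space $\mathcal S_n$ of real symmetric matrices carries the scalar product $\langle A,B\rangle=\operatorname{tr}AB$. We use the following conventions:

- $\|M\|_p$ is the $\ell_p$ norm of the singular values of $M$, so $\|M\|_2$ is the Frobenius norm and $\|M\|_\infty$ the spectral norm;
- $|x|$ is the Euclidean norm of a vector, and $(e_i)$ is the canonical basis;
- $f(M)$ is obtained by applying $f$ to the eigenvalues of $M\in\mathcal S_n$, and $M_+$ corresponds to $t^+=\max\{t,0\}$;
- $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

## 1.3 Formulation

Let $A_0=I$ and $A_1,\dots,A_m\in\mathcal S_n$, and let $\mathcal L$ be their span. Throughout, $X$ is the solution of

$$
\min\Big\{\tfrac12\|Y-C\|_2^2\ :\ Y\succeq0,\ \ \langle A_i,Y\rangle=b_i,\ \ i=0,\dots,m\Big\}. \tag{1}
$$

We fix *any* feasible matrix $R$ and a number $\varepsilon>0$ with $\|C-R\|_\infty\le\varepsilon$. The error

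$$\Delta:=X-R$$

is orthogonal to $\mathcal L$. In particular $\operatorname{tr}X=\operatorname{tr}R$.

We call $\mathcal L$ *square-closed* if $A\in\mathcal L$ implies $A^2\in\mathcal L$. Such spaces are Jordan algebras; they are used in [PP20] to reduce the size of semidefinite programs.

**Example (Correlation matrices).** The constraints are $Y_{ii}=1$. Then $\mathcal L$ is the space of diagonal matrices, which is square-closed, and $\operatorname{tr}R=n$. Prescribing arbitrary variances, or all diagonal blocks of a partition, also gives a square-closed space. $\square$

**Example (Portfolios).** Take $A_i=w_iw_i^T$ for $i\ge1$, as in the calibration problem of [Mal01, Subsection 6.4]. The space $\mathcal L$ is square-closed if the $w_i$ are orthogonal, but not in general. $\square$

# 2 Projection and duality

## 2.1 The Euclidean estimate

The following argument is standard. Hansen [Han26] uses this comparison between the trace and the spectral norm to control the Frobenius error of the nearest correlation matrix.

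**Lemma 2.1** *We have $\|\Delta\|_2^2\le\varepsilon\|\Delta\|_1$. Consequently*

$$\|\Delta\|_2\le\min\{\varepsilon\sqrt n,\ \sqrt{2\varepsilon\operatorname{tr}R}\}. \tag{2}$$

*If $\Delta$ has at most $r$ positive eigenvalues, or at most $r$ negative ones, then $\|\Delta\|_2\le2\varepsilon\sqrt r$.*

**Proof.** The variational inequality $\langle C-X,R-X\rangle\le0$ gives $\|\Delta\|_2^2\le\langle C-R,\Delta\rangle\le\varepsilon\|\Delta\|_1$. For (2), use $\|\Delta\|_1\le\sqrt n\|\Delta\|_2$ and $\|\Delta\|_1\le\operatorname{tr}X+\operatorname{tr}R$. In the last case, $\operatorname{tr}\Delta=0$ gives $\|\Delta\|_1\le2\sqrt r\|\Delta\|_2$. $\square$

For general constraints, (2) has the right order even as a bound on $\|\Delta\|_\infty$ (see Subsection 6.1). An improvement must therefore use the structure of $\mathcal L$.

## 2.2 From the dual solution to the error

We rely on Malick's description of the solution. The *Slater condition* says that some feasible matrix is positive definite.

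**Theorem 2.2 ([Mal01, Theorem 4.2 and Subsection 5.1])** *A feasible matrix of the form $(C+A)_+$ with $A\in\mathcal L$ solves (1). Under the Slater condition, the solution has this form.*

We will remove the Slater condition by a limit. For $\delta>0$, let $X_\delta$ be the solution of (1) with $Y\succeq0$ replaced by $Y\succeq-\delta I$. Then $\|X_\delta-C\|_2\le\|X-C\|_2$, and every cluster point as $\delta\to0$ is feasible for (1). Hence $X_\delta\to X$. Moreover $X_\delta+\delta I$ solves a problem of type (1) with data $C+\delta I$ and feasible matrix $R+\delta I\succ0$. It thus suffices to prove Theorems 3.2 and 6.1 under the Slater condition.

Set

$$E:=C-R+\varepsilon I,\qquad\text{so that}\qquad 0\preceq E\preceq2\varepsilon I.$$

**Lemma 2.3** *Assume the Slater condition. There are $D\in\mathcal L$ and $S\succeq0$ with $X-S=R+E-D$ and $SX=0$. The matrix $G:=S+E$ satisfies*

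$$G\succeq0,\qquad\Delta=G-D,\qquad GX=EX. \tag{3}$$

*Put $g:=\|G\|_\infty$. If $\mathcal L$ is square-closed, then for every function $f$*

$$\langle f(D),\Delta\rangle=0,\qquad 0\preceq D\preceq gI,\qquad\|\Delta\|_\infty\le g. \tag{4}$$

**Proof.** Write $X=(C+A)_+$, and take $D=\varepsilon I-A$ and $S=(-C-A)_+$. This gives the first assertion and (3).

By polarization, a square-closed space contains $AB+BA$ whenever it contains $A$ and $B$. So $\mathcal L$ contains all polynomials in $D$, hence $f(D)$. If $P$ is the spectral projector of $D$ for an eigenvalue $t$, then $\langle P,\Delta\rangle=0$ reads $t\operatorname{tr}P=\langle P,G\rangle$. Thus $0\le t\le g$. Finally $-D\preceq\Delta\preceq G$. $\square$

# 3 The cubic bound

Lemma 2.1 only needs $\Delta$ to be orthogonal to the multiplier. We now use that it is also orthogonal to the square of the multiplier. The next lemma is the case $p=3$ of an inequality of Ricard [Ric16]; this case has a short proof.

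**Lemma 3.1** *If $U,V\succeq0$, then $\|U-V\|_3^3\le\langle U^2-V^2,U-V\rangle$.*

**Proof.** The right-hand side equals $\operatorname{tr}\big((U+V)(U-V)^2\big)$. Compute this trace in an orthonormal eigenbasis of $U-V$, and use $z^T(U+V)z\ge|z^T(U-V)z|$. $\square$

**Theorem 3.2** *If $\mathcal L$ is square-closed, then*

$$\|X-R\|_3^3\le4\varepsilon^2\operatorname{tr}R, \tag{5}$$

$$\|X-R\|_\infty\le\varepsilon+(\varepsilon^2\operatorname{tr}R)^{1/3}. \tag{6}$$

**Proof.** We may assume the Slater condition. Apply successively Lemma 3.1, (4), the inequality $R\succeq0$, and (3):

$$\|\Delta\|_3^3\le\langle G^2-D^2,\Delta\rangle=\langle G^2,\Delta\rangle\le\operatorname{tr}(GXG)=\operatorname{tr}(EXE)\le4\varepsilon^2\operatorname{tr}X.$$

This proves (5).

For (6), we truncate, as in Stampacchia's method for elliptic equations. Let $f(t)=(t-\varepsilon)^+$, $U=f(G)$ and $V=f(D)$. Both $G-U$ and $D-V$ lie between $0$ and $\varepsilon I$. Therefore

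$$\|\Delta\|_\infty\le\varepsilon+\|U-V\|_3. \tag{7}$$

As $f$ is nonnegative, nondecreasing and 1-Lipschitz,

$$\big(f(s)^2-f(t)^2\big)\big(f(s)-f(t)\big)\le\big(f(s)^2-f(t)^2\big)(s-t).$$

Let $(s_i,u_i)$ and $(t_j,v_j)$ be orthonormal eigensystems of $G$ and $D$. Sum this inequality over the pairs $(s_i,t_j)$ with weights $(u_i^Tv_j)^2$. We obtain $\langle U^2-V^2,U-V\rangle\le\langle U^2-V^2,\Delta\rangle$. Lemma 3.1 and (4) then give

$$\|U-V\|_3^3\le\langle U^2,\Delta\rangle\le\langle U^2,X\rangle\le\langle(G-\varepsilon I)^2,X\rangle.$$

By (3), $(G-\varepsilon I)X=(C-R)X$. So the last term equals $\operatorname{tr}\big((C-R)X(C-R)\big)\le\varepsilon^2\operatorname{tr}R$. Conclude with (7). $\square$

# 4 Dimension-free bounds

The trace of $R$ usually grows with $n$. In this section we replace it by other spectral information. The key is that, when $g$ is large compared with $\varepsilon$, the largest eigenvalues of $G$ and $D$ differ by $O(\varepsilon^2/g)$.

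**Lemma 4.1** *Assume the Slater condition and let $\mathcal L$ be square-closed. Put $H=gI-G$, $d=\lambda_{\max}(D)$ and $\alpha=\lambda_{\min}(R)$. Then*

$$v^TRv+(g-d)|v|^2\le v^THv\qquad\text{for all }v\in\ker X. \tag{8}$$

*If $g>2\varepsilon$, then*

$$(\alpha+g-d)(g-2\varepsilon)^2\le\varepsilon^2g. \tag{9}$$

**Proof.** By (3), $H=R+(gI-D)-X$, which gives (8). Let $u$ be a unit vector with $Gu=gu$, and take

$$v=Su=(g-\varepsilon)u-(C-R)u.$$

Then $v\in\ker X$ and $|v|\ge g-2\varepsilon$. Since $Hu=0$ and $0\preceq H\preceq gI$, we have $v^THv\le g\varepsilon^2$. Now apply (8). $\square$

**Theorem 4.2** *If $\mathcal L$ is square-closed and $R\succeq\alpha I$ with $\alpha>0$, then*

$$\|X-R\|_\infty\le4\varepsilon+\varepsilon^2/\alpha.$$

**Proof.** The Slater condition holds, and by (4) it suffices to bound $g$. If $g>2\varepsilon$, then (9) gives $\alpha g(g-4\varepsilon)\le\alpha(g-2\varepsilon)^2\le\varepsilon^2g$. $\square$

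For correlation matrices, a floor on the whole spectrum is not needed. For $t>0$, let

$$\ell(t):=\min_i\big[R(R+tI)^{-1}\big]_{ii}.$$

This is the smallest ridge leverage score of $R$, in the terminology of [AM15].

**Theorem 4.3** *Let $R$ be a correlation matrix and $X$ the correlation matrix nearest to $C$. If $t=\|X-R\|_\infty$ is positive, then $t^2\ell(t)\le52\varepsilon^2$. In all cases,*

$$\|X-R\|_\infty\le13\,\varepsilon\,\|R\|_\infty^{1/2}. \tag{10}$$

**Proof.** The identity is feasible, so the Slater condition holds. The function $s\mapsto s^2\ell(s)$ is nondecreasing and $t\le g$. It thus suffices to prove $g^2\ell(g)\le52\varepsilon^2$. Since $\ell\le1$, we may assume $g>4\varepsilon$.

The matrix $D$ is diagonal. Choose $z=e_i$ with $D_{ii}=d$. Since $\Delta_{ii}=0$, inequality (9) gives

$$z^THz=g-d\le4\varepsilon^2/g,\qquad|Hz|^2\le g\,z^THz\le4\varepsilon^2.$$

The vector $v=Sz/g=z-(Hz+Ez)/g$ lies in $\ker X$, and $|v-z|\le4\varepsilon/g$. By (8),

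$$v^TRv\le v^THv\le\big(\sqrt{z^THz}+\sqrt g\,|v-z|\big)^2\le36\varepsilon^2/g.$$

Hence

$$g\,z^TR(R+gI)^{-1}z=\min_x\{x^TRx+g|x-z|^2\}\le52\varepsilon^2/g,$$

which proves the first assertion.

Put $L=\|R\|_\infty\ge1$, so that $\ell(t)\ge1/(L+t)$. If $t\le2L$, we get $t^2\le156\varepsilon^2L$. Suppose now $t>2L$. From $X=(R+E-D)_+$ and $D\succeq0$ we have $\|X\|_\infty\le L+2\varepsilon$. As $-R\preceq\Delta\preceq X$, this gives $t\le L+2\varepsilon$, and so $t<4\varepsilon$. In both cases (10) follows. $\square$

# 5 Sharpness for correlation matrices

In this section $X$ is the correlation matrix nearest to $C$. We study the worst-case error

$$\omega_p(n,\varepsilon):=\sup\big\{\|X-R\|_p:\ R\text{ an }n\times n\text{ correlation matrix},\ \|C-R\|_\infty\le\varepsilon\big\}.$$

Two operations on examples will be useful.

- *Direct sums.* By Theorem 2.2, the projection of a block-diagonal matrix is computed blockwise. In particular, an example can be padded with an identity block.
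- *Scaling.* For $0<t\le1$, replace $C$ by $X+t(C-X)$ and $R$ by $X+t(R-X)$. The projection is still $X$, and both errors are multiplied by $t$.

## 5.1 An explicit family

The example has two groups of assets, the first of which is strongly correlated. The noise creates many small correlations between the groups. Fitting them uses up some variance of the first group. Since the diagonal is fixed, the one or two main factors of that group must supply all of it.

**Lemma 5.1** *Let $h\ge4$ be even, $k=h-2$, and let $q\ge1$ be an integer. Let $0\le\alpha\le\lambda\le d$ satisfy*

$$a:=\sqrt{\alpha+(d+\lambda)/k}\le1,$$

*and put $\rho=\alpha+(1-\alpha)q$. In order $h(q+1)$, there are a correlation matrix $R\succeq\alpha I$, a symmetric matrix $C$ with unit diagonal, and unit vectors $u,w$ such that*

$$\|C-R\|_\infty\le a(1+a)\,\frac{\rho+d+1}{\sqrt\rho}, \tag{11}$$

$$u^T(R-X)u=d,\qquad Cw=Rw=\lambda w,\qquad Xw=0.$$

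**Proof.** In $\mathbb R^h$, let $u=h^{-1/2}(1,\dots,1)$, and let $w\perp u$ have entries $\pm h^{-1/2}$. Put $\Pi=I-uu^T-ww^T$. Let $T:\mathbb R^h\to\mathbb R^{qh}$ be the isometry $Tx=q^{-1/2}(x,\dots,x)$. With $R_2=\alpha I+(1-\alpha)qTT^T$ and $\beta=d+a^2-\alpha$, define

$$R=\begin{bmatrix}(h-\lambda-k\alpha)uu^T+\lambda ww^T+\alpha\Pi&0\\0&R_2\end{bmatrix},$$

$$X=\begin{bmatrix}(h-ka^2)uu^T+a^2\Pi&a\sqrt\rho\,\Pi T^T\\a\sqrt\rho\,T\Pi&R_2\end{bmatrix},\qquad
S=\begin{bmatrix}(d-\lambda)ww^T+\beta\Pi&-\frac{\beta a}{\sqrt\rho}\Pi T^T\\-\frac{\beta a}{\sqrt\rho}T\Pi&\frac{\beta a^2}{\rho}T\Pi T^T\end{bmatrix}.$$

The matrices $uu^T$, $ww^T$, $\Pi$ and $TT^T$ have constant diagonals. Taking traces shows that $R$ and $X$ have unit diagonal. Also $R\succeq\alpha I$, because $h-\lambda-k\alpha=h-ka^2+d\ge2$.

For a unit vector $x$ in the range of $\Pi$, the plane with basis $(x,0),(0,Tx)$ is invariant under $X$ and $S$. They act on it as $\xi\xi^T$ and $\beta\zeta\zeta^T$, where $\xi=(a,\sqrt\rho)$ and $\zeta=(1,-a/\sqrt\rho)$ are orthogonal. On the orthogonal complement of these planes, $X$ is positive semidefinite and $S$ is a nonnegative multiple of the projector on $(w,0)\in\ker X$. Thus $X,S\succeq0$ and $XS=0$.

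Let $C=X-S+\operatorname{Diag}(dI_h,d'I_{qh})$, with $d'=\beta a^2k/(\rho qh)$. By Theorem 2.2, $X$ is the correlation matrix nearest to $C$. Direct substitution gives

$$C-R=\begin{bmatrix}0&\frac{a(\rho+\beta)}{\sqrt\rho}\Pi T^T\\ \frac{a(\rho+\beta)}{\sqrt\rho}T\Pi&\frac{\beta a^2}{\rho}\big(\frac k{qh}I-T\Pi T^T\big)\end{bmatrix}.$$

This matrix has zero diagonal and norm at most $a(\rho+\beta)/\sqrt\rho+\beta a^2/\rho$. Since $\rho\ge1$ and $\beta\le d+1$, we get (11). The remaining identities hold for $(u,0)$ and $(w,0)$ by inspection. $\square$

## 5.2 The spectral norm

**Theorem 5.2**

(i) *For $n\ge8$ and $0<\varepsilon\le n$,*
$$\omega_\infty(n,\varepsilon)\ge\tfrac1{30}\min\{\varepsilon\sqrt n,\ (\varepsilon^2n)^{1/3}\}.$$

(ii) *If $n\to\infty$ with $\varepsilon\sqrt n\to\infty$ and $\varepsilon/n\to0$, then*
$$\omega_\infty(n,\varepsilon)=(1+o(1))\,(\varepsilon^2n)^{1/3}.$$

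(iii) *In the regime of (ii), fix $0<\theta<2^{-1/3}$. For large $n$, there are a correlation matrix $R$, a matrix $C$ with $\|C-R\|_\infty\le\varepsilon$, and a unit vector $w$ such that*
$$w^TCw=w^TRw=\theta(\varepsilon^2n)^{1/3},\qquad w^TXw=0.$$

(iv) *Let $0<\alpha\le1/2$ and $\varepsilon\ge16\sqrt\alpha$. For large $n$, there are a correlation matrix $R\succeq\alpha I$ and a matrix $C$ with $\|C-R\|_\infty\le\varepsilon$ and $\|X-R\|_\infty\ge\varepsilon^2/(256\alpha)$.*

**Proof.** We apply Lemma 5.1 and pad with an identity block. Write $s=(\varepsilon^2n)^{1/3}$.

(i) Suppose first $\varepsilon\ge n^{-1/2}$, so that $1\le s\le n$. Take $q=1$, $\alpha=\lambda=0$, $d=s/6$, and let $h$ be the largest even integer not exceeding $n/2$. Then $k\ge n/6$ and $a^2\le s/n\le1$. The right-hand side of (11) is at most $2\sqrt{s/n}\,(s/6+2)\le5\varepsilon$. Scaling by $1/5$ leaves an error at least $s/30$. For smaller $\varepsilon$, scale the example obtained at $\varepsilon=n^{-1/2}$.

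(ii) and (iii) The upper bound in (ii) is (6), since $\varepsilon=o(s)$. For the lower bounds, fix $j\in\{0,1\}$ and $\theta>0$ with $(1+j)\theta^3<1$. Fix $q$ with $(1+j)\theta^3(q+1)/q<1$. Take $\alpha=0$, $d=\theta s$, $\lambda=jd$, and let $h$ be the largest even integer not exceeding $n/(q+1)$.

Then $d\to\infty$ and $a^2\sim(1+j)(q+1)d/n\to0$. The square of the right-hand side of (11) is equivalent to

$$\frac{a^2d^2}q\sim(1+j)\,\theta^3\,\frac{q+1}q\,\varepsilon^2,$$

so it is eventually below $\varepsilon^2$. The choice $j=0$ proves (ii), and $j=1$ proves (iii).

(iv) Take $d=\varepsilon^2/(256\alpha)\ge1$, $\lambda=\alpha$, $q=\lceil d\rceil$, and $h$ so large that $a^2\le2\alpha$. Then $d/2\le\rho\le2d$, and the right-hand side of (11) is at most $16\sqrt{\alpha d}=\varepsilon$. $\square$

Part (iv) shows that the quadratic term in Theorem 4.2 is needed. The square root in (10) is also sharp. To see this, apply (i) in order $L\ge8$ with $\varepsilon\le L^{-1/2}$, and pad. This gives $\|R\|_\infty\le L$ and an error at least $\varepsilon\sqrt L/30$.

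## 5.3 All Schatten norms

We compare least-squares with the best possible method. Let $\omega_p^*(n,\varepsilon)$ be the infimum, over all maps $F:\mathcal S_n\to\mathcal S_n$, of the worst-case error obtained when $X$ is replaced by $F(C)$.

**Theorem 5.3** *Let $n\ge8$, $0<\varepsilon\le n/2$ and $1\le p\le\infty$. Up to absolute constants, $\omega_p(n,\varepsilon)$ is given by the following table.*

| | $1\le p\le2$ | $2\le p\le3$ | $3\le p\le\infty$ |
|---|---|---|---|
| $\varepsilon\le n^{-1/2}$ | $\varepsilon n^{1/p}$ | $\varepsilon\sqrt n$ | $\varepsilon\sqrt n$ |
| $n^{-1/2}\le\varepsilon\le1$ | $\varepsilon n^{1/p}$ | $(\varepsilon^2n)^{1/p}$ | $(\varepsilon^2n)^{1/3}$ |
| $1\le\varepsilon\le n/2$ | $\varepsilon(n/\varepsilon)^{1/p}$ | $\varepsilon(n/\varepsilon)^{1/p}$ | $(\varepsilon^2n)^{1/3}$ |

*Moreover $\omega_p^*(n,\varepsilon)\asymp\varepsilon\min\{n,n/\varepsilon\}^{1/p}$. In particular, for $1\le\varepsilon\le n/2$,*

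$$\omega_p(n,\varepsilon)/\omega_p^*(n,\varepsilon)\asymp(n/\varepsilon)^{(1/3-1/p)^+}.$$

**Proof.** Put $N=\min\{n,n/\varepsilon\}$. We start with $\omega_p^*$. Let $F(C)$ be a correlation matrix nearest to $C$ in spectral norm. Then $\|F(C)-R\|_\infty\le2\varepsilon$ and $\|F(C)-R\|_1\le2\varepsilon N$. Hence $\omega_p^*\le2\varepsilon N^{1/p}$.

Conversely, let $j=\lceil\varepsilon\rceil+1$. Build a correlation matrix $R'$ from $\lfloor n/j\rfloor\ge N/6$ diagonal blocks of order $j$, with off-diagonal entries $\varepsilon/(j-1)$, and an identity block. Then $\|R'-I\|_\infty=\varepsilon$, and each block of order $j$ gives $R'-I$ an eigenvalue $\varepsilon$. The datum $C=R'$ is compatible with both $R=I$ and $R=R'$. Therefore $\omega_p^*\ge\frac12\varepsilon(N/6)^{1/p}$.

We turn to the table. By (2) and (5),

$$\|\Delta\|_1\le2\varepsilon N,\qquad\|\Delta\|_2^2\le2\varepsilon^2N,\qquad\|\Delta\|_3^3\le4\varepsilon^2n.$$

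Hölder's inequality and the monotonicity of $p\mapsto\|\Delta\|_p$ give all the upper bounds.

The lower bounds follow from $\omega_p\ge\max\{\omega_p^*,\omega_\infty\}$ and Theorem 5.2(i), except in the central cell. There, take $j=\max\{8,\lceil\varepsilon^{-2}\rceil\}\le n$. Theorem 5.2(i) provides an example of order $j$ with spectral error at least $1/30$. The direct sum of $\lfloor n/j\rfloor\ge\varepsilon^2n/16$ copies gives the required bound. $\square$

## 5.4 Gaussian noise

The noise in Lemma 5.1 was built for the purpose. We now show that independent noise produces the same exponent. A loss of spectral accuracy has been proved in [SGJ20] for a different constrained covariance estimator, based on sign constraints.

Let $W\in\mathcal S_n$ have zero diagonal and independent standard Gaussian entries above it. We use two classical facts.

- We have $\mathbb P(\|W\|_\infty>3\sqrt n)\le2e^{-n/4}$. This follows from Gaussian concentration and $\mathbb E\lambda_{\max}(W)\le2\sqrt n$ (see [DS01]; by Jensen's inequality, deleting the diagonal does not increase this expectation).
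- Let $B$ be an $h\times k$ standard Gaussian matrix, and let $\kappa(B)=\min_{|x|=1}\sum_i|(Bx)_i|$. Gordon's inequality [Gor85] gives $\mathbb E\kappa\ge h\sqrt{2/\pi}-\sqrt{hk}$. Concentration gives $\mathbb P(\kappa\le\mathbb E\kappa-t)\le e^{-t^2/(2h)}$ for $t>0$.

**Theorem 5.4** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1/n\le\sigma\le1$ and $C=R+\sigma W$.*

(i) *For each correlation matrix $R$, we have $\|X-R\|_\infty\le4(\sigma n)^{2/3}$ with probability at least $1-e^{-cn}$.*

(ii) *Let $k=\lfloor n/10\rfloor$, $h=n-k$ and $R=\operatorname{Diag}(J_h,I_k)$, where $J_h$ is the all-ones matrix. Let $u$ be the unit vector with equal positive weights on the first $h$ coordinates and zeros elsewhere. With probability at least $1-e^{-cn}$,*
$$u^T(R-X)u\ge c(\sigma n)^{2/3}.$$

For fixed $\sigma$, the projection thus raises the spectral error from $O(n^{1/2})$ to order $n^{2/3}$ in the worst case. Estimate (2) would only give $O(n^{3/4})$.

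**Proof.** Put $s=(\sigma n)^{2/3}\in[1,n^{2/3}]$ and $\varepsilon=3\sigma\sqrt n$. We work on the event $\|\sigma W\|_\infty\le\varepsilon$. There (5) gives $\|\Delta\|_\infty\le4s$, which is (i).

For (ii), let $B$ be the upper right $h\times k$ block of $W$. Since $h\ge9k$, we may also assume $\kappa(B)\ge h/3$. Write

$$\|Y-C\|_2^2-\|\sigma W\|_2^2=\|Y-R\|_2^2-2\sigma\langle W,Y-R\rangle,$$

and let $\Psi(Y)$ be the right-hand side without the contribution of the lower right block. If $Y$ is a correlation matrix with $Y_{22}=X_{22}$, then $\Psi(X)\le\Psi(Y)$.

*A lower bound on $\Psi(X)$.* Regard $u$ as a vector of $\mathbb R^h$ and let $\Pi=I_h-uu^T$. The quantity to be estimated is

$$\mu:=h-u^TX_{11}u=\operatorname{tr}(\Pi X_{11}\Pi)\in[0,n].$$

Use an orthonormal basis of $\mathbb R^h$ starting with $u$. By completing squares, the row and column of $u$ contribute at least $-2\varepsilon^2$ to $\Psi(X)$. The other relevant blocks of $\Delta$ are $\Pi X_{11}\Pi$, $\Pi X_{12}$ and the transpose of the latter. The first has nuclear norm $\mu$. A Gram factorization of $X$ gives $\|\Pi X_{12}\|_1\le\sqrt{\mu k}$. Hence

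$$\Psi(X)\ge-2\varepsilon^2-2\varepsilon\mu-4\varepsilon\sqrt{\mu k}\ge-18s^2n^{-1/3}-18s^{3/2}\sqrt\mu. \tag{12}$$

*A competitor.* Let $V=X_{22}^{1/2}$, and let $b_i^T$ be the rows of $B$. Choose unit vectors $z_i\in\mathbb R^k$ with $z_i^TVb_i=|Vb_i|$. For $0<\nu\le h$, put $\eta=\sqrt{\nu/h}$. Let $Y$ be the Gram matrix of the unit vectors

$$\big(\sqrt{1-\eta^2},\ \eta z_i\big)\quad(i\le h),\qquad(0,\ Ve_j)\quad(j\le k).$$

Then $Y_{22}=X_{22}$, and

$$\|Y_{11}-J_h\|_1\le2\nu,\qquad\|Y_{12}\|_2^2\le\nu\|X_{22}\|_\infty\le5\nu s.$$

Write $X_{22}=k\sum_j\pi_jx_jx_j^T$, with unit vectors $x_j$ and weights $\pi_j\ge0$ of sum 1. By concavity of the square root,

$$\langle B,Y_{12}\rangle=\eta\sum_i|Vb_i|\ge\eta\sqrt k\sum_j\pi_j\sum_i|b_i^Tx_j|\ge\tfrac13\sqrt{\nu hk}.$$

For large $n$ we have $hk\ge n^2/16$ and $\varepsilon\le s$. Taking $\nu=t^2s$ with $t=1/108$, we obtain

$$\Psi(Y)\le4\nu^2+4\varepsilon\nu+10\nu s-\tfrac13s^{3/2}\sqrt\nu\le(18t^2-t/3)s^2=-s^2/648.$$

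Comparison with (12) gives $18\sqrt{\mu/s}\ge1/648-18n^{-1/3}$. This proves (ii) for $n_0$ large enough. $\square$

# 6 An application: calibration on portfolios

## 6.1 Arbitrary portfolios

Suppose that we prescribe the trace and the variances of $m$ portfolios. If these are orthogonal, Theorems 3.2 and 4.2 apply. Otherwise, the loss is still controlled by $m$ alone. This is useful in the setting of [Mal01], where the number of constraints is typically small.

**Theorem 6.1** *Let $A_i=w_iw_i^T$ for $i=1,\dots,m$, with arbitrary $w_i\in\mathbb R^n$. Then*

$$\|X-R\|_\infty\le5\big(1+\sqrt{2m}\big)\varepsilon.$$

**Proof.** We may assume the Slater condition. In Lemma 2.3, write $D=dI-Y$, where $Y$ is a combination of the $w_iw_i^T$. The matrix $Y$ vanishes on $F=\{w_1,\dots,w_m\}^\perp$, which has codimension at most $m$, and

$$\Delta=S+E-dI+Y.$$

*Case $d\le0$.* The quadratic form of $\Delta$ is nonnegative on $F$. So $\Delta$ has at most $m$ negative eigenvalues, and Lemma 2.1 gives $\|\Delta\|_2\le2\varepsilon\sqrt m$.

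*Case $d\ge5\varepsilon$.* Let $r=\operatorname{rank}X$. The form of $\Delta$ is nonpositive on $\ker X$, so $\|\Delta\|_2^2\le4r\varepsilon^2$ by Lemma 2.1. On $F\cap\operatorname{range}X$, we have $x^T\Delta x\le-3\varepsilon|x|^2$. Therefore $9(r-m)\varepsilon^2\le\|\Delta\|_2^2$. It follows that $r\le2m$ and $\|\Delta\|_2\le2\varepsilon\sqrt{2m}$.

*Case $0<d<5\varepsilon$.* The matrix $S=(dI-Y-R-E)_+$ has at most $m$ eigenvalues larger than $d$. So $M=(S-dI)_++Y$ has rank at most $2m$, and $-dI\preceq\Delta-M\preceq2\varepsilon I$. Since $(S-dI)_+X=0$ and $\langle Y,\Delta\rangle=0$, we have $\langle M,\Delta\rangle\le0$. Hence

$$\|M\|_2^2\le\langle M,M-\Delta\rangle\le5\varepsilon\sqrt{2m}\,\|M\|_2.$$

We conclude with $\|\Delta\|_\infty\le\|M\|_2+5\varepsilon$. $\square$

**Example (Overlapping portfolios).** Let $n=2k+1$, with coordinates numbered from $0$ to $2k$. Prescribe the trace and the variances of the $m=2k$ portfolios $e_i\pm k^{-1/4}e_0$, for $1\le i\le k$. Take

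$$R=\varepsilon I,\qquad C=R-\varepsilon\operatorname{Diag}(0,I_k,0_k),\qquad M=\operatorname{Diag}(\sqrt k,-I_k,\gamma I_k),$$

where $\gamma=1-k^{-1/2}$. One checks that $M\perp\mathcal L$.

The diagonal matrices that are constant on these three blocks form a space of dimension 3. It is spanned by $M$ and two elements of $\mathcal L$, namely $I$ and $\operatorname{Diag}(\sqrt k,I_k,0_k)$. The projection of $C$ onto the affine constraints is therefore $R+tM$, with

$$t=\frac{\langle C-R,M\rangle}{\|M\|_2^2}=\frac{\varepsilon}{2+\gamma^2}.$$

This matrix is positive semidefinite, so it equals $X$. Thus

$$\|X-R\|_\infty\ge\tfrac13\varepsilon\sqrt k\ge\max\Big\{\tfrac15\varepsilon\sqrt m,\ \tfrac16\sqrt{\varepsilon\operatorname{tr}R}\Big\}.$$

So Theorem 6.1 and estimate (2) have the right order. Here the bounds of (6) and Theorem 4.2 would be $\varepsilon(1+n^{1/3})$ and $5\varepsilon$. Neither extends to general constraints, even with larger constants. $\square$

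## 6.2 Possible extensions

**Shifted cone.** The calibration problem of [Mal01] imposes $Y\succeq\alpha_0I$. If $R\succeq\alpha_0I$, our general bounds apply to $C-\alpha_0I$ and $R-\alpha_0I$. In Theorem 3.2, the trace becomes $\operatorname{tr}R-n\alpha_0$. In Theorem 4.2, $\alpha$ becomes the margin $\lambda_{\min}(R)-\alpha_0$, assumed positive. Theorem 6.1 is unchanged.

**Hermitian matrices.** The proofs of Theorems 3.2 and 4.2 hold for complex Hermitian matrices, with adjoints in place of transposes. Prescribing a partial trace gives the square-closed space $\mathcal L=\{I\otimes A:A=A^*\}$. Both theorems therefore cover the projection onto the Choi matrices of quantum channels, which arises in process tomography [SKKG22].

# References

- [AM15] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems*, 28, 2015.
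- [DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.
- [Hal72] P. R. Halmos. Positive approximants of operators. *Indiana University Mathematics Journal*, 21, 1972.
- [Han26] P. R. Hansen. Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162, 2026.
- [Hig02] N. J. Higham. Computing the nearest correlation matrix: a problem from finance. *IMA Journal of Numerical Analysis*, 22, 2002.
- [Mal01] J. Malick. A dual approach to semidefinite least-squares problems. Research Report 4212, INRIA, 2001.
- [PP20] F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming*, 181, 2020.
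- [Ric16] É. Ricard. An inequality in noncommutative $L_p$-spaces. *Journal of Mathematical Analysis and Applications*, 2016.
- [SGJ20] J. A. Soloff, A. Guntuboyina, and M. I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.
- [SKKG22] T. Surawy-Stepney, J. Kahn, R. Kueng, and M. Guţă. Projected least-squares quantum process tomography. *Quantum*, 6, 2022.
- [XK16] D. Xia and V. Koltchinskii. Estimation of low rank density matrices: bounds in Schatten norms and other distances. *Electronic Journal of Statistics*, 10, 2016.
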